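\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dd}{\mathrm{d}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\saw}{saw}

\begin{document}

\title{Generalized hyperbolic approximation of stopped random walks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A random walk with finite third moments and non-singular covariance is stopped when it first crosses a hyperplane, towards which it has non-negative drift. We prove a Berry--Esseen bound over convex sets for the time and place of the crossing, with explicit dependence on the drift and a constant that depends only on the dimension. This gives a normal inverse Gaussian approximation of stopped sums which covers the Cauchy, inverse Gaussian, L\'evy and normal limiting cases. After weighting by a function of the crossing time, it gives an approximation theorem for every generalized hyperbolic distribution. The bound contains a logarithm, and we show that its order is optimal for all small drifts. For planar simple random walk and a line of fixed slope, the Cauchy approximation has the classical Berry--Esseen rate if and only if the slope is rational or a Brjuno number.
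\end{abstract}

\noindent{\bf AMS 2010 Subject Classification:} 60F05; 60G50; 60E05

\section{Introduction}

Stein's method \cite{stein} bounds the distance between two distributions by solving an equation attached to one of them and averaging the solution under the other. It has been developed for several limiting cases of the generalized hyperbolic (GH) family of Barndorff-Nielsen \cite{bn77}, including the variance-gamma \cite{gaunt14,gaunt22} and generalized inverse Gaussian (GIG) \cite{kk} distributions. Gaunt \cite{gaunt} found one Stein equation for the whole family. With $D=\frac{\dd}{\dd x}+\beta$ and $Z\sim GH(\lambda,\alpha,\beta,\delta,0)$, it can be written as
\begin{equation}\label{ghstein}
(x^2+\delta^2)D\Big(\frac{Df}{x}\Big)+(2\lambda+1)Df-\alpha^2xf=h-\E h(Z).
\end{equation}
The equation is singular at the origin. No approximation theorem is proved in \cite{gaunt}, and it is suggested there that the full class may require a route that avoids (\ref{ghstein}). One would like an error bound, for a natural model, that unifies limiting cases in the way that (\ref{ghstein}) unifies their Stein equations. We give such a bound for stopped random walks.

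Let $(X_i,V_i)$, $i\geq1$, be independent copies of $(X,V)\in\R\times\R^d$. We assume that
\begin{equation}\label{ass}
\begin{gathered}
\gamma=\E X\geq0,\qquad \xi=(X-\gamma,V)\text{ has mean zero and identity covariance},\\
\rho=\gamma+\E|\xi|^3<\infty.
\end{gathered}
\end{equation}
The variables $X$ and $V$ may be dependent, and no density or lattice condition is imposed. Put
\[
R_n=\sum_{i=1}^nX_i,\qquad W_n=\sum_{i=1}^nV_i,\qquad \tau_\delta=\min\{n\geq0:R_n\geq\delta\}.
\]
Let $T_\delta$ be the time at which a Brownian motion with drift $\gamma$ reaches $\delta$, and let $B$ be an independent standard Brownian motion in $\R^d$. Write $d_c$ for the largest difference of probabilities over closed convex sets, and $d_K$ for the Kolmogorov distance. In Theorem \ref{main} we prove that, for all $\delta>0$,
\begin{equation}\label{intro}
d_c\big((\tau_\delta,W_{\tau_\delta}),(T_\delta,B_{T_\delta})\big)\leq C_d\,\rho\,\frac{\sqrt{1+\gamma\delta}}{\delta}\,\log\bigg(2+\frac{\delta}{\rho(1+\gamma\delta)}\bigg).
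\end{equation}
For $d=1$ and $\gamma>0$, the variable $\beta T_\delta+B_{T_\delta}$ has the normal inverse Gaussian distribution, which is the GH distribution with $\lambda=-1/2$. Since $C_d$ does not depend on the parameters, (\ref{intro}) covers the whole passage from the Cauchy limit at $\gamma=0$ to the normal limit as $\gamma\delta\to\infty$. The other values of $\lambda$ arise when the walk is weighted by a function of $\tau_\delta$, and the bound is then divided by the mean weight (Corollary \ref{full}).

For a fixed step distribution with $\gamma>0$, the logarithm is bounded and the rate is $\delta^{-1/2}$. For $\gamma=0$ the walk takes about $\delta^2$ steps, so the classical Berry--Esseen theorem suggests the rate $1/\delta$. This is false. Theorem \ref{lower} shows that, for every $\gamma\leq1/8$ and $\delta\geq2$, some planar walk with $\rho\leq9$ attains the order of (\ref{intro}), logarithm included. The rate $1/\delta$ can fail even for simple random walk on $\mathbb{Z}^2$ stopped at a line of fixed slope. By Theorem \ref{brjuno}, it holds exactly when the slope is rational or its continued fraction denominators satisfy the Brjuno condition $\sum_k q_k^{-1}\log q_{k+1}<\infty$.

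GH limits for random sums with an independent number of terms are studied in \cite{korolev}. For stopped walks with a fixed positive drift, the normal limit is classical \cite{gut}; see \cite{keener} for asymptotic expansions and \cite{gp} for Berry--Esseen bounds for regenerative processes. Normal approximation is not valid when $\gamma\delta$ stays bounded. Rates for the passage time alone go back to \cite{nagaev,kennedy}, and the walk before passage is treated at zero drift in \cite{dtw}. The work closest in aim to ours is that of Malinovskii \cite{mal}, who approximates the level crossing time of a compound renewal process by an inverse Gaussian law at and around the critical drift. He assumes that jumps and waiting times are independent and have bounded densities. For the crossing position at zero drift, there are fine estimates for lattice walks killed on a coordinate axis \cite{uchiyama}, and a first order correction to harmonic measure for steps that are uniform in a disc \cite{jk}. We know of no earlier bound of optimal order for the crossing position that is uniform in the drift and the step distribution.

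We do not solve (\ref{ghstein}). We keep $\delta$ as a second variable, which replaces it by a partial differential equation with no singularity (Remark \ref{link}). The proof then compares generators, in the spirit of \cite{barbour}, and uses the device of Bolthausen \cite{bolthausen} and G\"otze \cite{gotze} of bounding a third order remainder by the unknown distance itself. Here this has to be done at each dyadic distance from the hyperplane. The main difficulty is the dependence between the overshoot and the place of crossing, which is also the source of the logarithm.

Section 2 describes GH distributions as first passage laws and bounds the passage density. Section 3 contains the proof of (\ref{intro}), its limiting cases and its extension to the full GH class. Section 4 concerns the logarithmic factor. Standard facts on random walks and continued fractions are listed in the Appendix.

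\section{Generalized hyperbolic distributions as first passage laws}

The $GIG(\lambda,a,b)$ distribution has density proportional to $t^{\lambda-1}\mathrm{e}^{-(at+b/t)/2}$ on $(0,\infty)$. Let $\alpha>|\beta|$ and $\delta>0$. If $G\sim GIG(\lambda,\alpha^2-\beta^2,\delta^2)$ is independent of $B$ and $d=1$, then
\[
\mu+\beta G+B_G\sim GH(\lambda,\alpha,\beta,\delta,\mu).
\]
Taking $\mu,\beta\in\R^d$ gives the multivariate GH distribution. The passage time $T_y$ has law $GIG(-1/2,\gamma^2,y^2)$, which yields the first passage representation of the normal inverse Gaussian law \cite{bn97}. The process $(T_y,B_{T_y})_{y\geq0}$ has stationary independent increments, and its density at level $y$ is
\[
q_y(t,x)=\frac{y\,\mathrm{e}^{-\Lambda/2}}{(2\pi)^{(d+1)/2}t^{(d+3)/2}},\qquad \Lambda=\frac{(y-\gamma t)^2+|x|^2}{t},\qquad t>0.
\]
Write $\nabla=(-\partial_y,\nabla_x)$, so that $\nabla^2$ is the Laplacian in $(y,x)$. Since $q_y$ is obtained by applying $\gamma-\partial_y$ to the heat kernel with drift,
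\begin{equation}\label{qpde}
\partial_tq_y=\tfrac12\nabla^2q_y-\gamma\partial_yq_y.
\end{equation}

Two scales will be used throughout:
\[
r(y)=\frac{y}{\sqrt{1+\gamma y}},\qquad \ell(y)=\frac{y}{1+\gamma y}.
\]
The typical size of $T_y$ is $r(y)^2=y\ell(y)$, and its spread is $r(y)\ell(y)$. The function $r$ is increasing and $1$-Lipschitz, $r(y)/y$ is non-increasing, $\ell(y)\leq r(y)\leq y$, and $\sqrt2\leq r(2y)/r(y)\leq2$. The symbol $\partial^k$ stands for any partial derivative of order $k$ in $(y,x)$. Inside an expectation, $\Lambda$ is evaluated at $(T_y,B_{T_y})$.

\begin{lemma}\label{kernel}
For each integer $k\geq0$ there is a constant $C$, depending only on $k$ and $d$, such that for all $y,h>0$,
\begin{gather}
\label{k1}|\partial^kq_y|\leq Cr(y)^{-k}(1+\Lambda)^kq_y,\qquad \E(1+\Lambda)^k\leq C,\\
\label{k2}\E\big[(1+\Lambda)^k\min\{1,T_y/h^2\}\big]\leq C\min\Big\{1,\frac yh,\frac{y}{\gamma h^2}\Big\}.
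\end{gather}
\end{lemma}

\begin{proof}
A derivative of order $j$ of $\mathrm{e}^{-\Lambda/2}$ is bounded by $Ct^{-j/2}(1+\Lambda)^{j/2}\mathrm{e}^{-\Lambda/2}$. If $\gamma t\leq y/2$ then $1/t\leq4\Lambda/y^2$, and otherwise $1/t\leq2\gamma/y$. As $r(y)^{-2}=y^{-2}+\gamma/y$, the first inequality follows.

Next, put $w=(\gamma t-y)/\sqrt t$. Then $\int(1+\Lambda)^kq_y\,\dd x\leq Cyt^{-3/2}\mathrm{e}^{-w^2/4}$ and $\dd w=\frac12(y+\gamma t)t^{-3/2}\dd t$. Hence $\E[(1+\gamma T_y/y)(1+\Lambda)^k]\leq C$. This gives the remaining bounds, except for the bound $Cy/h$, which follows from $\int_0^\infty t^{-3/2}\min\{1,t/h^2\}\,\dd t=4/h$.
\end{proof}

\begin{remark}\label{link}
For $d=1$, the density $p(x,y)$ of $\beta T_y+B_{T_y}$ is $y\mathrm{e}^{\gamma y+\beta x}$ times a function of $x^2+y^2$. It satisfies
\[
\tfrac12(p_{xx}+p_{yy})=\beta p_x+\gamma p_y,\qquad x\big(p_y-(\gamma+1/y)p\big)=y(p_x-\beta p).
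\]
Eliminating the derivatives in $y$ gives the differential equation of \cite[Corollary 3.3]{gaunt} for $\lambda=-1/2$, whose dual is (\ref{ghstein}). The singularity at the origin comes from the division by $x$ in this elimination.
\end{remark}

\section{A Berry--Esseen theorem for stopped random walks}

\subsection{The joint law of the time and place of crossing}

Fix $\delta>0$, and write $r_*=r(\delta)$, $\ell_*=\ell(\delta)$ and $L=\log(2+\ell_*/\rho)$.

\begin{theorem}\label{main}
There is a constant $C_d$, depending only on $d$, such that under (\ref{ass}), for every $\delta>0$,
\[
d_c\big((\tau_\delta,W_{\tau_\delta}),(T_\delta,B_{T_\delta})\big)\leq C_d\,\frac{\rho L}{r_*}.
\]
\end{theorem}

The proof needs some notation and four lemmas. Let $K\geq8$ be a number, to be chosen at the end in terms of $d$ alone. In this subsection, constants $C,c>0$ depend only on $d$; in particular they do not depend on $K$. We may assume that $r_*\geq K^2\rho$, since otherwise the theorem is trivial. Then $\delta\geq1$ and $1/\ell_*=\gamma+1/\delta\leq\rho$. We write $U=X-\gamma$. If $X>2\rho$ then $X\leq2U$, so
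\begin{equation}\label{third}
\E[X^3;X>2\rho]\leq8\rho.
\end{equation}

Let $e=(1,0,\ldots,0)\in\R^{1+d}$, and set
\[
\chi_b=R_{\tau_b}-b,\quad \zeta_n=(n/\ell_*,W_n),\quad Z_b=(T_b/\ell_*,B_{T_b}),\quad \Delta(b)=d_c(\zeta_{\tau_b},Z_b).
\]
We shall bound $M=\sup_{0<b\leq\delta}(b/\delta)^2\Delta(b)$, which satisfies $\Delta(\delta)\leq M\leq1$. For $0<b\leq\delta$, put
\[
\kappa_b(s)=(\delta/b)^2(M+sL/r_*).
\]
The ratio $\kappa_b(s)/s$ is non-increasing in $s$, and $\kappa_{b'}\leq4\kappa_b$ for $b/2\leq b'\leq b$. Since $r(b)\geq r_*b/\delta$, we also have
\begin{equation}\label{kaplow}
\kappa_b(s)\geq cs/r(b).
\end{equation}

Below, $A\subset\R^{1+d}$ is an arbitrary closed convex set. All estimates are uniform in $A$, and so apply to its translates. Nearness to $\partial A$ on the scale $s$ is measured by
\[
\Phi_s(v)=\varphi_s\big(\dist(v,\partial A)\wedge r_*\big),\qquad \varphi_s(h)=\min\Big\{1,\frac sh,\frac{s(s+\ell_*)}{h^2}\Big\}.
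\]
This is non-decreasing in $s$. Treating separately the case in which the argument of $\varphi_s$ is at most $2as$, one sees that, for $a\geq1$,
\begin{equation}\label{slow}
\Phi_{as}(v')\leq4a^2\,\Phi_s(v)\quad\text{whenever }|v-v'|\leq as.
\end{equation}

For $p=(t,y,x)$ with $y>0$, define
\[
u(p)=\PP\big((t/\ell_*,x)+Z_y\in A\big),\qquad \Pi(p)=(t/\ell_*+y,x).
\]
Here $y$ is the distance still to be travelled, and $\Pi(p)$ predicts the time and place of crossing. By (\ref{qpde}), $u$ and its derivatives solve
\begin{equation}\label{upde}
(\partial_t-\gamma\partial_y+\tfrac12\nabla^2)u=0.
\end{equation}

\begin{lemma}\label{ulemma}
For $y>0$ and $0<h\leq r_*$,
\begin{equation}\label{tail}
\E\big[(1+\Lambda)^7;|Z_y-ye|\geq h\big]\leq C\varphi_{r(y)}(h).
\end{equation}
Consequently, for $1\leq k\leq7$,
\[
|u(p)-\one_A(\Pi(p))|+r(y)^k|\partial^ku(p)|\leq C\Phi_{r(y)}(\Pi(p)).
\]
\end{lemma}

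\begin{proof}
We have $|Z_y-ye|\leq\sqrt{\Lambda T_y}+T_y/\delta$ and $h\leq\delta$. Thus $(1+\Lambda)T_y\geq h^2/4$ on the event in (\ref{tail}), and the expectation is bounded by the right side of (\ref{k2}).

Write $r=r(y)$; we may assume that $h\geq r$. If $\gamma y\leq1$ then $y\leq2r$, and otherwise $y/\gamma\leq2r^2$. In both cases we obtain the bound $Cr/h$. If $\gamma\delta\leq1$ then $\ell_*\geq h/2$, and this implies the bound $Cr(r+\ell_*)/h^2$. If $\gamma\delta>1$, that bound follows from $y/\gamma\leq r(r+1/\gamma)\leq2r(r+\ell_*)$. This proves (\ref{tail}).

For $k\geq1$, the derivative $\partial^ku$ is, up to sign, the integral of a translate of $\one_A$ against $\partial^kq_y$, and $\int\partial^kq_y=0$. We may therefore replace the integrand by $\one_A(\Pi(p)+Z_y-ye)-\one_A(\Pi(p))$. This vanishes if $|Z_y-ye|<\dist(\Pi(p),\partial A)$. Now use (\ref{k1}) and (\ref{tail}). The same argument applies to $u(p)-\one_A(\Pi(p))$.
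\end{proof}

With $Q=[-h,h]^{1+d}$, put $A^h=A+Q$ and $A_h=\{v:v+Q\subset A\}$. Both sets are closed and convex.

\begin{lemma}\label{anti}
For $0<b\leq\delta$, $h>0$ and $s\geq\rho$,
\begin{gather}
\label{a1}\PP(Z_b\in A^h\setminus A_h)\leq C(\delta/b)^2h/r_*,\\
\label{a2}\PP\big(\dist(\zeta_{\tau_b},\partial A)\leq h\big)\leq C(\delta/b)^2(M+h/r_*),\\
\label{a3}\E\Phi_s(\zeta_{\tau_b})\leq C\kappa_b(s).
\end{gather}
\end{lemma}

\begin{proof}
Let $\hat q$ be the density of $Z_b$. By (\ref{qpde}) and (\ref{k1}), each first derivative of $\hat q$ has $L^1$ norm at most
\[
C\big(r(b)^{-1}+\ell_*\gamma\, r(b)^{-1}+\ell_*r(b)^{-2}\big)\leq C(\delta/b)^2/r_*.
\]
The sets $A^h$ and $A_h$ are obtained from $A$ by $d+1$ dilations, or erosions, by coordinate segments. The operation in direction $i$ changes the section of a convex set along each line in that direction by a set of length at most $2h$. The supremum of $\hat q$ on the line is at most the integral of $|\partial_i\hat q|$ along it. So the probability changes by at most $2h\|\partial_i\hat q\|_1$, which proves (\ref{a1}).

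The event in (\ref{a2}) implies $\zeta_{\tau_b}\in A^{2h}\setminus A_{2h}$, and replacing $\zeta_{\tau_b}$ by $Z_b$ costs at most $2\Delta(b)$. This gives (\ref{a2}), which remains true if the distance is truncated at $r_*$. Integrate it against $|\varphi_s'(h)|\,\dd h$. Since $\int_0^\infty\varphi_s=s(2+\log(1+\ell_*/s))\leq CsL$, we obtain (\ref{a3}).
\end{proof}

\begin{lemma}\label{occ}
For $z>0$ and $y\geq\rho$,
\[
G(z,y):=\E\,\#\{n<\tau_z:z-R_n\leq y\}\leq C(z\wedge y+\rho)\ell(y)\leq Cr(y)^2.
\]
Moreover, let $\Gamma_n$ denote either $\zeta_n$ or $\zeta_n-R_ne$. For $\rho\leq y<b$ and measurable $F\geq0$,
\begin{equation}\label{restart}
\E\sum_{n<\tau_b}\one(b-R_n\leq y)F(\Gamma_n)\leq Cr(y)^2\sup_v\E F(v+\Gamma_{\tau_{b-y}}).
\end{equation}
\end{lemma}

\begin{proof}
Fix an integer $N$. Put $\sigma=\tau_z\wedge N$ and $m=\E(R_\sigma-z)^+<\infty$, and define $G_N$ as $G$ with $\sigma$ in place of $\tau_z$. Let $g'(v)=\min\{6y,(3y-v)^+\}$. Then $g$ is concave and non-decreasing, and $g''=-1$ on $(-3y,3y)$. As $\E[U^2;|U|\leq2\rho]\geq1/2$,
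\[
\E g(v-X)\leq\E g(v-U)\leq g(v)-\tfrac14\one(0<v\leq y).
\]
Optional stopping gives $G_N(z,y)\leq24y(z+m)$. Decomposing according to the last step and using (\ref{third}),
\[
m\leq400\rho+\E[XG_N(z,X);X>400\rho]\leq400\rho+\tfrac12(z+m).
\]
Hence $z+m\leq C(z+\rho)$. Wald's identity also gives $\gamma G_N\leq\gamma\E\sigma\leq z+m$. Letting $N\to\infty$, we get $G(z,y)\leq C(z+\rho)\min\{y,1/\gamma\}\leq C(z+\rho)\ell(y)$. For $z>y$, first apply the strong Markov property at $\tau_{z-y}$.

For (\ref{restart}), let $\tilde R$ be the walk restarted at $\tau_{b-y}$. An index contributing to the sum has the form $n=\tau_{b-y}+k$ with $k\geq0$. It satisfies $\chi_{b-y}<y$, $\max_{i\leq k}\tilde R_i<y$ and $y-\tilde R_k=b-R_n+\chi_{b-y}\leq2y$. The last two conditions involve only the restarted walk, and the expected number of $k$ satisfying them is $G(y,2y)$. Conditioning on the restarted walk proves the claim.
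\end{proof}

The next lemma controls the overshoot jointly with the place of crossing.

\begin{lemma}\label{over}
Let $0<b\leq\delta$ and $s\geq\rho$. Then
\begin{equation}\label{o1}
\E\big[(\rho+\chi_b\wedge s)\,\Phi_{s+\chi_b}(\zeta_{\tau_b})\big]\leq C\rho\,\kappa_b(s).
\end{equation}
If also $y\geq\rho$ and $s\geq r(y)/2$, then for both choices of $\Gamma$,
\begin{equation}\label{o2}
\E\sum_{n<\tau_b}\one(b-R_n\leq y)\Phi_s(\Gamma_n)\leq Cr(y)^2\kappa_b(s).
\end{equation}
\end{lemma}

\begin{proof}
If $y>b/2$, then $\kappa_b(s)\geq c$ by (\ref{kaplow}), and (\ref{o2}) follows from $\Phi_s\leq1$ and Lemma \ref{occ}. If $y\leq b/2$ and $\Gamma=\zeta$, it follows from (\ref{restart}) and (\ref{a3}).

The part of (\ref{o1}) on $\{\chi_b\leq2\rho\}$ is bounded using (\ref{slow}) and (\ref{a3}). If $\chi_b>2\rho$ and $\tau_b=n+1$, then $X_{n+1}\geq\max\{\chi_b,b-R_n\}$. Condition on this step and apply (\ref{o2}), with $\Gamma=\zeta$ and $y=X$, to a translate of $A$. The remaining part of (\ref{o1}) is then at most
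\[
C\,\E\big[(X\wedge s)X^2\kappa_b(s+X);X>2\rho\big].
\]
Since $(X\wedge s)\kappa_b(s+X)\leq2X\kappa_b(s)$, inequality (\ref{third}) completes the proof of (\ref{o1}).

Finally, $\Phi_s(v-\chi e)\leq4\Phi_{s+\chi}(v)$ by (\ref{slow}). For $y\leq b/2$ and $\Gamma_n=\zeta_n-R_ne$, inequality (\ref{o1}) at level $b-y$ therefore bounds the supremum in (\ref{restart}) by $C\kappa_b(s)$.
\end{proof}

\noindent\emph{Proof of Theorem \ref{main}.} Fix $0<b\leq\delta$ and write $\tau=\tau_b$, $\kappa=\kappa_b$. Define $\varepsilon$ by $r(\varepsilon)=K\rho$, and put
\[
y_j=2^j\varepsilon,\qquad r_j=r(y_j)\quad(j\geq0),\qquad \Theta=\rho\,\kappa(r_0)/r_0.
\]
By (\ref{kaplow}), $\rho/r(b)\leq C\Theta$. We first prove that
\begin{equation}\label{goal}
|\E u(\tau,\varepsilon,W_\tau)-u(0,b+\varepsilon,0)|\leq C\Theta.
\end{equation}

\emph{Decomposition.} Let $p_n=(n,b+\varepsilon-R_n,W_n)$, so that $\Pi(p_n)$ is a fixed translate of $\zeta_n-R_ne$. For $p=(t,y,x)$, put $p^+=(t+1,(y-X)\vee\varepsilon,x+V)$ and $\mathcal{E}(p)=\E u(p^+)-u(p)$. By telescoping, the difference in (\ref{goal}) equals $\E\sum_{n<\tau}\mathcal{E}(p_n)$. The series converges absolutely, by Lemma \ref{occ} and the pointwise bounds below with $\Phi$ replaced by $1$.

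Let $\psi_j$ be the piecewise linear hat function on $[y_j/2,2y_j]$ with $\psi_j(y_j)=1$. Then $\sum_j\psi_j=1$ on $[\varepsilon,\infty)$. Suppose that $\psi_j(y)>0$ and $|\xi|\leq r_j/8$, and consider the path
\[
p(s)=(t+s^2,\;y-\gamma s^2-sU,\;x+sV),\qquad0\leq s\leq1.
\]
Since $\gamma\leq r_j/8$, its second coordinate stays in $[y_j/4,3y_j]$. Also $|\Pi(p(s))-\Pi(p)|\leq r_j$. Put $f(s)=u(p(s))$ and $N_s=\xi\cdot\nabla-s\nabla^2$. By (\ref{upde}),
\[
f'=N_su,\qquad f''=(N_s^2-\nabla^2)u,\qquad f'''=(N_s^3-3N_s\nabla^2)u,
\]
with the right sides evaluated at $p(s)$. The expression $J=N_0u(p)+\frac12(N_0^2-\nabla^2)u(p)$ is defined for all $\xi$, and has mean zero by (\ref{ass}). Taylor's formula gives $\psi_j\mathcal{E}=a_j+c_j+g_j$, where
\begin{align*}
a_j(p)&=\psi_j(y)\,\E\big[u(p^+)-u(p)-J;\ |\xi|>r_j/8\big],\\
c_j(p)&=\psi_j(y)\,\E\big[u(p^+)-u(p(1));\ |\xi|\leq r_j/8\big],\\
g_j(p)&=\psi_j(y)\,\E\Big[\tfrac12\int_0^1(1-s)^2f'''(s)\,\dd s;\ |\xi|\leq r_j/8\Big].
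\end{align*}

\emph{Large steps.} Suppose that $y>\varepsilon$, $\psi_j(y)>0$ and $|\xi|>r_j/8$. Then $|\xi|>\rho$, $|\Pi(p^+)-\Pi(p)|\leq4|\xi|$ and $r((y-X)\vee\varepsilon)\leq C|\xi|$. Lemma \ref{ulemma} and (\ref{slow}) give
\[
|u(p^+)-u(p)|\leq C\Phi_{8|\xi|}(\Pi(p)),\qquad |J|\leq C|\xi|^2r_j^{-2}\Phi_{r_j}(\Pi(p)).
\]
We apply (\ref{o2}) with $y=2y_j$, and note that $r_j^2\kappa(8|\xi|)\leq64|\xi|^2\kappa(r_j)$. As the $r_j$ grow geometrically,
\begin{align*}
\sum_j\E\sum_{n<\tau}|a_j(p_n)|&\leq C\sum_j\kappa(r_j)\,\E[|\xi|^2;|\xi|>r_j/8]\\
&\leq C\frac{\kappa(r_0)}{r_0}\,\E\Big[|\xi|^2\sum_{j:\,r_j<8|\xi|}r_j\Big]\leq C\Theta.
\end{align*}

\emph{The last step.} The difference in $c_j$ vanishes unless $y-X<\varepsilon$. In that case $j\leq1$, the step is the last one, and $y-X=\varepsilon-\chi_b\geq\varepsilon/4$ with $\chi_b\leq r_0$. The mean value theorem, Lemma \ref{ulemma} and (\ref{o1}) give
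\[
\sum_j\E\sum_{n<\tau}|c_j(p_n)|\leq Cr_0^{-1}\E\big[(\chi_b\wedge r_0)\Phi_{r_0}(\zeta_\tau+\varepsilon e)\big]\leq C\Theta.
\]

\emph{Small steps.} Put $I_j=\E\sum_{n<\tau}g_j(p_n)$. The function $g_j$ is $\psi_j$ times a signed mixture of translates of the derivatives $\partial^ku$, $3\leq k\leq6$. The mixing measure does not depend on $p$ and has total variation at most $C\rho$. Also $|\psi_j'|\leq2/r_j$. So Lemma \ref{ulemma} and (\ref{slow}) give, for $h\geq0$,
\begin{gather}
\label{g1}|g_j(p)|\leq C\rho r_j^{-3}\Phi_{r_j}(\Pi(p)),\\
\label{g2}|g_j(t,y-h,x)-g_j(t,y,x)|\leq C\rho r_j^{-4}(h\wedge r_j)\Phi_{r_j+h}(\Pi(p)).
\end{gather}
In particular $|I_j|\leq C\rho/r_j$, and the indices with $y_j>b/4$ contribute at most $C\rho/r(b)\leq C\Theta$.

Now let $y_j\leq b/4$. Put $z=2y_j-\varepsilon$, $b'=b-z\geq b/2$, $\tau'=\tau_{b'}$ and $\chi'=\chi_{b'}$. Then $g_j(p_n)=0$ for $n<\tau'$. Let $(\tilde R,\tilde W)$ be the walk restarted at $\tau'$, and set
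\[
\tilde p_k=(\tau'+k,\;2y_j-\tilde R_k,\;W_{\tau'}+\tilde W_k),\qquad m_k=z-\max_{0\leq i\leq k}\tilde R_i.
\]
Then
\[
I_j=\E\sum_{k\geq0}\one(m_k>\chi')\,g_j\big(\tilde p_k-(0,\chi',0)\big).
\]
Let $\tilde I_j$ be the same expression with $\chi'$ replaced by $0$. In both expressions, only indices in
\[
\mathcal{K}=\{k:m_k>0,\ z-\tilde R_k\leq4y_j\}
\]
contribute. This set depends only on the restarted walk. Lemma \ref{occ} gives $\E\,\#\mathcal{K}\leq Cr_j^2$. Applied from the first time that $m_k\leq m$, it also gives $\E\,\#\{k\in\mathcal{K}:m_k\leq m\}\leq C(m+\rho)r_j$. Splitting the values of $m_k$ between $\rho$ and $r_j$ into dyadic ranges, we find that
\begin{equation}\label{count}
\E\sum_{k\in\mathcal{K}}(\rho+m_k\wedge r_j)^{-1}\leq Cr_j\log(r_j/\rho).
\end{equation}

Condition on the restarted walk, so that $\Pi(\tilde p_k)$ is a fixed translate of $\zeta_{\tau'}$, and consider the $k$th term of $I_j-\tilde I_j$. By (\ref{g2}) and (\ref{o1}), the event $\{m_k>\chi'\}$ contributes at most $C\rho^2r_j^{-4}\kappa(r_j)$. By (\ref{g1}) and (\ref{o1}), the event $\{m_k\leq\chi'\}$ contributes at most $C\rho^2r_j^{-3}\kappa(r_j)/(\rho+m_k\wedge r_j)$. With (\ref{count}), this yields
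\[
|I_j-\tilde I_j|\leq C\frac{\rho^2}{r_j^2}\kappa(r_j)\log\frac{r_j}{\rho}\leq C\Theta\,\frac{\rho}{r_j}\log\frac{r_j}{\rho}.
\]
These bounds sum to at most $C\Theta$.

To bound $\tilde I_j$ we use cancellation. Independence of increments gives
\[
\E u(t+T_{b'},y,x+B_{T_{b'}})=u(t,y+b',x).
\]
As a function of $(t,x)$, the derivative $\partial^ku$ is a signed mixture of indicators of closed convex sets, with total variation $\|\partial^kq_y\|_1\leq Cr(y)^{-k}$. Hence, for $3\leq k\leq6$ and $y\geq y_j/4$,
\begin{align*}
|\E\,\partial^ku(t+\tau',y,x+W_{\tau'})|&\leq Cr(y)^{-k}\Delta(b')+|\partial^ku(t,y+b',x)|\\
&\leq C\big(\kappa(r_0)r_j^{-3}+r(b)^{-3}\big).
\end{align*}
Conditioning again on the restarted walk, we get $|\tilde I_j|\leq C\rho\big(\kappa(r_0)/r_j+r_j^2/r(b)^3\big)$. The sum of these bounds over $y_j\leq b/4$ is at most $C\Theta$. This proves (\ref{goal}).

\emph{Removal of the smoothing.} Put $\nu(A)=\PP(\zeta_\tau\in A)-\PP(Z_b\in A)$, and let $N$ have the law of $Z_\varepsilon-\varepsilon e$. Then (\ref{goal}) says that $|\E\nu(A-N)|\leq C\Theta$ for every closed convex $A$. Let $h=Kr_0\leq r_*$. By (\ref{tail}), $\PP(|N|>h)\leq C/K\leq1/4$ if $K$ is large. When $|N|\leq h$,
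\[
A_{2h}\subset A_h-N\subset A\subset A^h-N\subset A^{2h}.
\]
Use $A^h$ if $\nu(A)\geq0$ and $A_h$ otherwise. In either case,
\[
\tfrac34|\nu(A)|\leq C\Theta+\PP(Z_b\in A^{2h}\setminus A_{2h})+\tfrac14\Delta(b).
\]
Taking the supremum over $A$ and using (\ref{a1}) gives $\Delta(b)\leq C\Theta+C(\delta/b)^2K^2\rho/r_*$. Since $\Theta=(\delta/b)^2(M/K+\rho L/r_*)$, it follows that
\[
M\leq CM/K+CK^2\rho L/r_*.
\]
Choosing $K\geq2C$ gives $M\leq C_d\,\rho L/r_*$. \hfill$\square$

\subsection{Stopped sums and limiting cases}

Let $(X,Y)$ be a pair of real random variables with finite third moments, $\E X\geq0$ and $\mathrm{Var}\,X=1$. Linear regression gives $Y=\theta X+\beta+\sigma V$, where $(X,V)$ satisfies (\ref{ass}). If there is no residual, we take $\sigma=0$ and an independent standard normal $V$.

\begin{corollary}\label{sums}
Let $d=1$ and $Y_i=\theta X_i+\beta+\sigma V_i$, where $(\beta,\sigma)\neq(0,0)$. Under (\ref{ass}), with an absolute constant $C$,
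\[
d_K\bigg(\sum_{i=1}^{\tau_\delta}Y_i,\ \theta\delta+\beta T_\delta+\sigma B_{T_\delta}\bigg)\leq\frac{C\rho}{r_*}\bigg(L+\frac{|\theta|}{\sqrt{\sigma^2+\beta^2\ell_*^2}}\bigg).
\]
\end{corollary}

\begin{proof}
As before we may assume that $r_*\geq K^2\rho$. The sum equals $\theta\delta+\beta\tau_\delta+\sigma W_{\tau_\delta}+\theta\chi_\delta$. Put $k=|\theta|/\sqrt{\sigma^2+\beta^2\ell_*^2}$. By Theorem \ref{main}, it suffices to bound $\PP(\dist(\zeta_{\tau_\delta},\partial A)\leq k\chi_\delta)$ for half-planes $A$. We split according to the last step $X\geq\chi_\delta$. The case $X\leq2\rho$ contributes at most $C(M+k\rho/r_*)$, by (\ref{a2}). By (\ref{restart}) and (\ref{a2}), the case $2\rho<X\leq\delta/2$ contributes at most
\[
C\,\E[X^2(M+kX/r_*);X>2\rho]\leq C(M+k\rho/r_*).
\]
By Lemma \ref{occ}, the remaining case contributes at most $C\E[X^2;X>\delta/2]\leq C\rho/\delta$.
\end{proof}

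\noindent{\bf Normal inverse Gaussian distribution.} For $\sigma=1$ and $\gamma>0$, the approximating law is $GH(-1/2,\sqrt{\beta^2+\gamma^2},\beta,\delta,\theta\delta)$. Every normal inverse Gaussian law has this form.

\vspace{2mm}

\noindent{\bf Cauchy distribution.} For $\gamma=\beta=0$ and $\sigma=1$, we obtain the Cauchy law with location $\theta\delta$ and scale $\delta$. The error is at most $C\rho\,\delta^{-1}(\log(2+\delta/\rho)+|\theta|)$.

\vspace{2mm}

\noindent{\bf Inverse Gaussian and L\'evy distributions.} For $\theta=\sigma=0$ and $\beta=1$, we obtain $d_K(\tau_\delta,T_\delta)\leq C\rho L/r_*$ for all $\gamma\geq0$. We do not claim that the logarithm is needed for this marginal; compare \cite{nagaev}.

\vspace{2mm}

\noindent{\bf Normal distribution.} Fix the law of $(X,Y)$, with $\gamma>0$. Then $\ell_*\to1/\gamma$ as $\delta\to\infty$, and the error is $O(\delta^{-1/2})$. The approximating variable is the value at time $\delta$ of a L\'evy process with finite third moment, so it is itself within $O(\delta^{-1/2})$ of a normal law. We recover the central limit theorem for stopped sums with its usual rate.

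\subsection{The full generalized hyperbolic class}

Because Theorem \ref{main} concerns a joint law, it can be reweighted by a function of the crossing time.

\begin{corollary}\label{full}
Assume (\ref{ass}). Let $w(t)=w_0t^{\lambda+1/2}\mathrm{e}^{-(at+a'/t)/2}$, where $\lambda\in\R$, $a,a'\geq0$ and $w_0>0$ are such that $w\leq1$ on $(0,\infty)$. Let $E$ be an event whose conditional probability given the walk is $w(\tau_\delta)$. Let $G\sim GIG(\lambda,\gamma^2+a,\delta^2+a')$ be independent of $B$. Then, for all $\mu,\beta\in\R^d$,
\[
d_c\big(\mathcal{L}(\mu+\beta\tau_\delta+W_{\tau_\delta}\mid E),\ \mathcal{L}(\mu+\beta G+B_G)\big)\leq\frac{2C_d\,\rho L}{r_*\,\E w(T_\delta)}.
\]
\end{corollary}

\begin{proof}
As $\log w$ is concave in $\log t$, the sets $\{w\geq s\}$ are intervals. Write $w=\int_0^1\one(w\geq s)\,\dd s$. For closed convex $A\subset\R^d$, Theorem \ref{main} shows that $\E[w(\tau_\delta);\mu+\beta\tau_\delta+W_{\tau_\delta}\in A]$ is within $C_d\rho L/r_*$ of its Brownian counterpart. Apply this to $A$ and to $\R^d$, and take the quotient. The density of $T_\delta$ multiplied by $w$ is proportional to that of $G$.
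\end{proof}

For example, conditioning on exactly $k$ arrivals of an independent Poisson process before $\tau_\delta$ gives $\lambda=k-1/2$ and $a'=0$. To obtain an arbitrary $GH(\lambda,\alpha,\beta,\delta_0,\mu)$ law, take $d=1$, $\gamma=0$, $\delta^2=a'=n\delta_0^2/2$, $a=(\alpha^2-\beta^2)/n$ and $\sup w=1$. By scaling, $\E w(T_\delta)$ does not depend on $n$. Given $E$, the variable $\mu+\beta\tau_\delta/n+W_{\tau_\delta}/\sqrt n$ is therefore within $O(n^{-1/2}\log n)$ of that law.

\section{The logarithmic factor}

\subsection{A matching lower bound}

\begin{theorem}\label{lower}
There is an absolute constant $c>0$ with the following property. For all $0\leq\gamma\leq1/8$ and $\delta\geq2$, there is a step distribution satisfying (\ref{ass}), with $d=1$ and $\rho\leq9$, for which
\[
d_K(W_{\tau_\delta},B_{T_\delta})\geq c\,\frac{\log(2+\ell_*)}{r_*}.
\]
\end{theorem}

\begin{proof}
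Let $h=\delta/\lfloor\delta/2\rfloor\in[2,4)$. Let $X$ take the values $\pm h$ with probabilities $(1+\gamma^2\pm\gamma h)/(2h^2)$, and the value $0$ otherwise. Then $X$ has mean $\gamma$ and variance $1$, and all three probabilities are at least $1/64$. Let $V$ be an independent standard normal variable. Then $\rho\leq\gamma+\sqrt2(\E|X-\gamma|^3+\E|V|^3)\leq9$.

Now rotate $\xi$ through a small angle $\eta>0$. This preserves (\ref{ass}) and $\rho$, and changes $R_n$ to $R_n+\eta W_n+O(\eta^2)$ for each fixed $n$. As $\eta\downarrow0$, the crossing position of the rotated walk therefore converges almost surely to $W_{\tau^*}\neq0$, where
\[
\tau^*=\min\{n:R_n>\delta,\text{ or }R_n=\delta\text{ and }W_n>0\}.
\]
Since $\PP(B_{T_\delta}>0)=1/2$, it suffices to bound $\PP(W_{\tau^*}>0)-1/2$ from below.

The unrotated walk first reaches $[\delta,\infty)$ exactly at $\delta$, at a time $\sigma$. With probability $1/2$ we have $W_\sigma>0$, and then $\tau^*=\sigma$. Otherwise the walk may step down, and then return to $\delta$ after a further time $\sigma_1$, which is an independent copy of $\tau_h$. For fixed $m,n\geq1$, we have $\PP(W_m<0<W_{m+n})=\frac1{2\pi}\arctan\sqrt{n/m}$. Thus
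\[
\PP(W_{\tau^*}>0)-\tfrac12\geq c\,\E\min\{1,\sqrt{\sigma_1/\sigma}\}.
\]
We have $\PP(\sigma\leq Cr_*^2)\geq1/4$ for an absolute $C$. For $\gamma\delta\geq1$ this follows from $\E\sigma=\delta/\gamma\leq2r_*^2$. For $\gamma\delta<1$ it follows from the Berry--Esseen theorem for $R_n$, with $n$ a large multiple of $\delta^2$.

By (A3) and the local limit theorem, which is uniform over these three-point laws, $\PP(\sigma_1=n)=n^{-1}\PP(R_n=h)\geq cn^{-3/2}$ for $1\leq n\leq\gamma^{-2}$. As $1\leq\ell_*\leq\min\{r_*,1/\gamma\}$, the last expectation is at least $cr_*^{-1}\sum_{n\leq\ell_*^2}n^{-1}$, as required.
\end{proof}

\subsection{Simple random walk and the Brjuno condition}

In Theorem \ref{lower} the step distribution depends on $\delta$. We now fix it. Let $S_n=(S_n^1,S_n^2)$ be simple random walk on $\mathbb{Z}^2$ started at the origin, and let $0<\omega<1$. Stop the walk at the first time $\tau$ at which $S^2_n+\omega S_n^1\geq\delta$, and put $J_\delta=S^1_\tau$. With $\nu=1+\omega^2$, the Brownian counterpart of $J_\delta$ is a Cauchy variable $\mathcal{C}_\delta$ with density
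\[
p_\delta(x)=\frac{\nu\delta}{\pi(\delta^2+(\nu x-\omega\delta)^2)}.
\]
After a rotation and a change of scale, Corollary \ref{sums} gives $d_K(J_\delta,\mathcal{C}_\delta)=O(\delta^{-1}\log\delta)$.

\begin{theorem}\label{brjuno}
We have $d_K(J_\delta,\mathcal{C}_\delta)=O(1/\delta)$ as $\delta\to\infty$ through the reals if and only if $\omega$ is rational, or $\omega$ is irrational and the denominators $q_k$ of its convergents satisfy
\begin{equation}\label{br}
\sum_k\frac{\log q_{k+1}}{q_k}<\infty.
\end{equation}
\end{theorem}

In this subsection, constants may depend on $\omega$. Let $h(y)$ be the mean value of $S^2_n+\omega S^1_n$ at the first time $n\geq0$ at which it is at least $y$. Then $h$ is non-decreasing and vanishes for $y\leq0$. For $0\leq t<1$, put
\[
\psi(t)=\frac{h(1-t)+h(\omega-t)}{\nu},\qquad f(t)=(2-t)\psi(t),\qquad \saw(t)=\tfrac12-t,
\]
and extend these functions with period $1$. They have bounded variation on the circle. Define
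\[
H_Nf(t)=\sum_{0<|j|\leq N}\frac{f(t+j\omega)}{j}.
\]

\begin{lemma}\label{hilbert}
As $\delta\to\infty$, uniformly in $x\in\mathbb{Z}$,
\[
\PP(\mathcal{C}_\delta\leq x)-\PP(J_\delta\leq x)=\frac{p_\delta(x)}{\pi\nu}\,H_{\lfloor\delta\rfloor}f(x\omega-\delta)+O(1/\delta).
\]
\end{lemma}

\begin{proof}
For $z=(z_1,z_2)$ we use the conformal coordinates $s=z_1-\omega z_2$ and $y=\delta-z_2-\omega z_1$, and note that $s=\nu z_1-\omega\delta+\omega y$. The walk stops in the strip $-1<y\leq0$. For each $k\in\mathbb{Z}$, this strip contains exactly one lattice point $z^{(k)}$ with first coordinate $k$. At that point $y=-t_k$, where $t_k$ is the fractional part of $k\omega-\delta$.

We first find $\PP(J_\delta=k)$. Let $\mathcal{G}(z)$ be the expected number of visits to $z$ before $\tau$. By symmetry of the Green function, it is also the expected number of visits to $0$ starting from $z$. Let $a$ be the potential kernel, and let $o^*$ be the reflection of the origin in the line $y=0$. Write $o^*=\sum_iw_io_i$ as a convex combination of the corners of a lattice square containing it, and put $g(z)=\sum_iw_ia(z-o_i)-a(z)$. This function is bounded, and optional stopping gives
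\[
\mathcal{G}(z)=g(z)-\E_zg(S_\tau),\qquad y(z)>0.
\]
By (A1), for $-1\leq y\leq\delta/2$,
\[
g(z)=\frac1\pi\log\frac{s^2+(\delta+y)^2}{s^2+(\delta-y)^2}+O(\delta^{-2}).
\]
In particular, $g(z)=4\nu^{-1}y\,p_\delta(z_1)+O(\delta^{-2})$ for $|y|\leq1$. It follows that
\begin{equation}\label{green}
\mathcal{G}(z)\leq C(1+y)/\delta\quad(0<y\leq\delta/2),\qquad \mathcal{G}(z)\leq\mathcal{G}(0)\leq C\log\delta.
\end{equation}

Suppose that $0<y(z)\leq1$. By (A2) and Doob's inequality,
\[
\PP_z(|S^1_\tau-z_1|>j)\leq\PP_z(\tau>j^2)+j^{-2}\E_z(\tau\wedge j^2)\leq C/j.
\]
Since $p_\delta\leq C/\delta$ and $|p_\delta'|\leq C/\delta^2$, we get $\E_z|p_\delta(S^1_\tau)-p_\delta(z_1)|\leq C\delta^{-2}\log\delta$. Also $y(z)-\E_zy(S_\tau)=h(y(z))$. Therefore $\mathcal{G}(z)=4\nu^{-1}h(y)p_\delta(z_1)+O(\delta^{-2}\log\delta)$. The point $z^{(k)}$ can be entered from its neighbour with $y=1-t_k$, and from its neighbour with $y=\omega-t_k$ if this is positive. Hence
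\begin{equation}\label{local}
\PP(J_\delta=k)=p_\delta(k)\psi(t_k)+O(\delta^{-2}\log\delta),
\end{equation}
uniformly in $k$. In particular $\PP(J_\delta=k)\leq C/\delta$.

Now put $s_x=\nu x-\omega\delta$ and $v(z)=\pi^{-1}\arg(s-s_x+\mathrm{i}(y+2))\in(0,1)$. Then $v(0)=\PP(\mathcal{C}_\delta\leq x)+O(1/\delta)$. The function $v$ is harmonic on $y>-2$, so by Taylor's formula its discrete Laplacian on $y>0$ is $O(((s-s_x)^2+(y+1)^2)^{-2})$. Summing against (\ref{green}) gives $\E v(S_\tau)=v(0)+O(1/\delta)$. On the other hand, for $k\neq x$,
\[
v(z^{(k)})=\one(k<x)+\frac{2-t_k}{\pi\nu(k-x)}+O\big((k-x)^{-2}\big).
\]
Average this over the law of $J_\delta$. The remainder, the term $k=x$, and the fractions with $|k-x|>\delta$ contribute $O(1/\delta)$. In the other fractions, use (\ref{local}) and $p_\delta(k)=p_\delta(x)+O(|k-x|\delta^{-2})$. The total error is again $O(1/\delta)$.
\end{proof}

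\begin{lemma}\label{sawlemma}
If $\omega$ is irrational, there is a constant $c_\omega>0$ such that $H_Nf(t)=c_\omega H_N\saw(t)+O(1)$, uniformly in $N$ and $t$.
\end{lemma}

\begin{proof}
Let $0=\Sigma_0<\Sigma_1<\cdots$ be the ascending ladder heights of $S^2+\omega S^1$, and let $j_i$ be the value of $S^1$ at the $i$th ladder epoch. Then $\Sigma_i\equiv j_i\omega\pmod1$, and Wald's identity gives $h(y)=\E\Sigma_1\sum_{i\geq0}\PP(\Sigma_i<y)$. Let $b_m\in(0,1]$ be congruent to $m\omega$. It follows that, on $[0,1)$,
\[
\psi=\sum_{m\in\mathbb{Z}}c_m\one_{[0,b_m)},
\]
where the $c_m$ are non-negative and not all zero. A ladder point contributes only if $\Sigma_i<1$, and then only to $m=-j_i$ or $m=1-j_i$. The number of such points has a geometric tail, and for each of them $|j_i|$ is at most the passage time over level $1$. By (A2) and the Cauchy--Schwarz inequality, $\sum_mc_m\log(2+|m|)<\infty$.

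Matching jumps, we may write
\[
(2-t)\one_{[0,b_m)}(t)=2\saw(t)-(2-b_m)\saw(t-m\omega)+e_m(t),
\]
where $e_m$ is continuous on the circle, with at most two linear pieces and uniformly bounded slopes. Its Fourier coefficients are $O(n^{-2})$ uniformly in $m$. The sums $\sum_{j\leq N}j^{-1}\sin jx$ are uniformly bounded, so $H_Ne_m=O(1)$.

Finally, the kernel $j^{-1}\one(0<|j|\leq N)$ differs from its translate by $m$ by $O(\log(2+|m|))$ in $\ell^1$. Hence $H_N\saw(t-m\omega)=H_N\saw(t)+O(\log(2+|m|))$. Summing over $m$ proves the lemma, with $c_\omega=\sum_mc_mb_m$.
\end{proof}

\noindent\emph{Proof of Theorem \ref{brjuno}.} We have $p_\delta\leq C/\delta$ and $p_\delta(0)=1/(\pi\delta)$, and $-\delta$ runs over the whole circle as $\delta$ runs over $[N,N+1)$. By Lemma \ref{hilbert}, the rate $O(1/\delta)$ is therefore equivalent to
\begin{equation}\label{bdd}
\sup_{N,t}|H_Nf(t)|<\infty.
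\end{equation}

\emph{Sufficiency.} Put $D_n=\sum_{j=1}^n(f(t+j\omega)-f(t-j\omega))$. Summation by parts gives $|H_Nf(t)|\leq C+\sum_n|D_n|/n^2$. If $\omega$ is rational, $D_n$ is uniformly bounded, and (\ref{bdd}) follows. If $\omega$ is irrational and $q_k\leq n<q_{k+1}$, split $\{1,\ldots,n\}$ greedily into blocks of lengths $q_k,q_{k-1},\ldots,q_0$. By (A5),
\[
|D_n|\leq C\Big(\frac n{q_k}+\sum_{i<k}\frac{q_{i+1}}{q_i}\Big).
\]
Since $\sum_{k>i}1/q_k\leq C/q_{i+1}$, we obtain $\sum_n|D_n|/n^2\leq C\sum_k(1+\log q_{k+1})/q_k$. This is finite under (\ref{br}).

\emph{Necessity.} Suppose that $\omega$ is irrational and (\ref{bdd}) holds. By Lemma \ref{sawlemma}, $H_N\saw$ is uniformly bounded. From $\saw(t)\sim\sum_{m\geq1}\sin(2\pi mt)/(\pi m)$, its Fourier series is
\[
\sum_{m\geq1}\frac2m\cos(2\pi mt)\sum_{j=1}^N\frac{\sin(2\pi jm\omega)}{\pi j}.
\]
The inner sum tends to $\saw(m\omega)$ as $N\to\infty$. Hence, for every even non-negative trigonometric polynomial $P$ with integral $1$,
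\begin{equation}\label{dual}
\bigg|\sum_{m\geq1}\hat P(m)\frac{\saw(m\omega)}{m}\bigg|\leq C.
\end{equation}

Let $\mathcal{I}$ be a finite set of indices $k$, all of the same parity, with $q_k\geq10$ and $q_{k+1}\geq q_k^{10}$. Put $M_k=\lfloor q_{k+1}^{1/10}\rfloor$. Let $F_M(t)=\sum_{|j|<M}(1-|j|/M)\mathrm{e}^{2\pi\mathrm{i}jt}$ be the Fej\'er kernel, and form the Riesz products
\[
P(t)=\prod_{i\in\mathcal{I}}F_{M_i}(q_it),\qquad P_k(t)=\prod_{i\in\mathcal{I},\,i<k}F_{M_i}(q_it).
\]
For $k\in\mathcal{I}$, the growth condition gives $\prod_{i\in\mathcal{I},\,i<k}q_{i+1}\leq q_k^{10/9}$. So $P_k$ has degree at most $q_k^{2/9}\leq q_k/2$, and its coefficients are non-negative and even, with sum at most $q_k^{1/9}$. By induction $\hat P_k(0)=1$, and likewise $\hat P(0)=1$. The sum in (\ref{dual}) equals
\[
\sum_{k\in\mathcal{I}}\ \sum_{j=1}^{M_k-1}\Big(1-\frac j{M_k}\Big)\sum_n\hat P_k(n)\,\frac{\saw(n\omega+j\theta_k)}{jq_k+n},
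\]
where $\theta_k$ is as in (A4). Note that $M_k|\theta_k|\leq q_k^{-9}$.

For $n\neq0$, the distance from $n\omega$ to $\mathbb{Z}$ is at least $1/(2q_k)$, so $\saw(n\omega+j\theta_k)=\saw(n\omega)-j\theta_k$. The fraction is then
\[
\frac{\saw(n\omega)}{jq_k}+O\bigg(\frac{q_k^{2/9}}{j^2q_k^2}+\frac{|\theta_k|}{q_k}\bigg).
\]
The first term is odd in $n$ and cancels. The errors, summed over $j$ and $n$, are $O(1/q_k)$. For $n=0$ we have $\saw(j\theta_k)=(-1)^k/2-j\theta_k$, and the sum over $j$ is $(-1)^k(\log M_k)/(2q_k)+O(1/q_k)$.

All these main terms have the same sign. So (\ref{dual}) gives $\sum_{k\in\mathcal{I}}q_k^{-1}\log q_{k+1}\leq C$, with $C$ independent of $\mathcal{I}$, for either parity. The indices with $q_{k+1}<q_k^{10}$ contribute at most $10\sum_kq_k^{-1}\log q_k<\infty$ to the series in (\ref{br}). That series therefore converges. \hfill$\square$

\begin{remark}
Convergence of the series $\sum_m\saw(m\omega)/m$ itself is known to be governed by the alternating version of (\ref{br}); see \cite{bt}. The Kolmogorov distance involves every position of the line relative to the lattice, and this is why the signs disappear. Since (\ref{br}) holds for Lebesgue almost every $\omega$ and fails on a dense $G_\delta$ set, both cases of Theorem \ref{brjuno} occur in every interval of slopes.
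\end{remark}

\appendix

\section{Standard facts on random walks and continued fractions}

\noindent(A1) The potential kernel $a$ of simple random walk on $\mathbb{Z}^2$ satisfies $\E a(z+S_1)-a(z)=\one(z=0)$ and $a(z)=\frac2\pi\log|z|+c_0+O(|z|^{-2})$ \cite[Section 4.4]{ll}.

\vspace{2mm}

\noindent(A2) For a non-degenerate real random walk with mean zero and finite variance, the first passage time over a fixed level exceeds $n$ with probability $O(n^{-1/2})$ \cite[Chapters XII and XVIII]{feller}.

\vspace{2mm}

\noindent(A3) If the steps of $R$ lie in $\{-h,0,h\}$, then $\PP(\tau_h=n)=n^{-1}\PP(R_n=h)$. This is the hitting time theorem \cite{hk}.

\vspace{2mm}

\noindent(A4) Let $p_k/q_k$ be the convergents of an irrational $\omega$, with $q_0=1$. Then $q_{k+2}\geq2q_k$. The number $\theta_k=q_k\omega-p_k$ has sign $(-1)^k$, and $|\theta_k|<1/q_{k+1}$. For $0<|n|<q_k$, the distance from $n\omega$ to $\mathbb{Z}$ is at least $1/(2q_k)$ \cite{khinchin}.

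\vspace{2mm}

\noindent(A5) If $f$ has total variation $\mathrm{V}(f)$ on the circle, then $|\sum_{j=1}^{q_k}f(t+j\omega)-q_k\int_0^1f|\leq\mathrm{V}(f)$ for every $t$. This is the Denjoy--Koksma inequality \cite[Chapter VI]{herman}.

\end{document}
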